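# Preserving Volumes and Distances to Affine Spaces by Preserving Right Angles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be a set of $n$ points in a Euclidean space. A theorem of Magen [Mag02] gives a linear map into $O(\varepsilon^{-2}k\log n)$ dimensions that preserves every height of every simplex on at most $k$ points of $X$ to within a factor of $1+\varepsilon$, and the volume of every simplex on $s\le k$ points to within $(1+\varepsilon)^{s-1}$. We give a short, self-contained proof, with a smaller constant. We ask only that the map keep certain right angles nearly right. A random map does so by a one-line comparison of volumes, and the parallelogram law and Pythagoras' theorem do the rest. The proof uses no nets and no Gaussian or chi-square estimates. The Johnson–Lindenstrauss lemma is not assumed, and comes out as the case $k=2$.

## 1 Introduction

By the lemma of Johnson and Lindenstrauss [JL84], the pairwise distances among $n$ points of a Euclidean space can be reproduced, up to a factor of $1+\varepsilon$, in $O(\varepsilon^{-2}\log n)$ dimensions. Such a guarantee says little about the simplices that the points span, since a thin triangle can collapse while its sides hardly change. In [Mag02], Magen showed that $k$ times as many dimensions are enough to preserve the heights and volumes of all simplices with at most $k$ vertices. His proof applies the Johnson–Lindenstrauss estimate to auxiliary points and bounds a ratio of determinants. It splits into two cases, one treated by Cramer's rule and the other by a net and eigenvalue interlacing.

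Two shorter routes have since been found. The first preserves every vector in every relevant subspace, by applying the Johnson–Lindenstrauss estimate to a net and then passing from the net to the subspace; see Sarlós [Sar06] and Kerber and Raghvendra [KR15, Lemmas 2 and 3]. The second is due to Magen and Zouzias [MZ08]. It is the simplest earlier proof we know of, and the closest to ours. They use a Gaussian matrix, under which a squared height is multiplied by a chi-square variable, and apply the upper and lower tail bounds for that distribution. For volumes alone they also obtain the better dimension $O(\max\{k/\varepsilon,\varepsilon^{-2}\log n\})$, which we do not pursue here.

All three proofs rest on the fact that the length of a random vector is concentrated, from above and from below, around a known value. This fact needs a proof of its own. The usual one computes a moment generating function and then, for each tail, optimizes a parameter and expands a logarithm [DG03]. We show that this step can be left out altogether.

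*Our Result:* We prove Magen's theorem for every $\varepsilon>0$ and every target dimension $t\ge 8(1+1/\varepsilon)^2k\ln n$. For $\varepsilon\le\frac14$ this threshold is at most $12.5\,\varepsilon^{-2}k\ln n$, while [Mag02, Theorem 2] assumes $t\ge70\varepsilon^{-2}(k\log n+3k(2+\log k))$.

The idea is to control angles instead of lengths. If a height stays nearly perpendicular to its base, then it is stretched about as much as the unit vector along it. Two unit vectors are stretched about equally if the diagonals of the rhombus they span stay nearly perpendicular. So a map that respects both kinds of right angles stretches all heights by nearly the same factor. We divide this factor out and never need to know its value. What remains is a single one-sided estimate: a random point of a ball is unlikely to lean towards a given subspace. This holds because halving the component in that subspace moves all such points into a smaller ball.

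The ingredients have precedents. Fixing the image of the base before revealing the image of the height is also the idea behind the chi-square law in [MZ08], and we pass from heights to volumes as in [Mag02]. Linear maps that nearly preserve orthogonality are known to be near-similarities (Chmieliński [Chm05]), and Lemma 1 is the planar form of this fact. Schechtman [Sch06] used the orthogonality of $u+v$ and $u-v$ to compare the Gaussian images of two unit vectors. Proposition 1 is a variant, for subspaces, of the classical bound on a spherical cap that encloses its cone in a smaller ball [Bal97, Lemma 2.2].

## 2 Preliminaries and Notation

Norms are Euclidean, and $P_F$ is the orthogonal projection onto a linear subspace $F$. As in [Mag02], $\mathcal L(S)$ is the affine hull of $S$, and the *height* $\mathrm{ad}(x,S)$ is the distance from $x$ to $\mathcal L(S)$. For $S=\{x_1,\dots,x_s\}$, we write $\mathrm{Vol}(S)$ for the $(s-1)$-dimensional volume of the convex hull. The rule "base times height" gives, in degenerate cases too,

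$$\mathrm{Vol}(S)=\frac1{(s-1)!}\prod_{i=2}^{s}\mathrm{ad}(x_i,\{x_1,\dots,x_{i-1}\}).\tag{1}$$

Fix $0<\delta<1$. A *right angle* in $\mathbb R^N$ is a pair $(u,L)$, where $u$ is a nonzero vector and $L$ is a linear subspace orthogonal to $u$, possibly $\{0\}$. A linear map $f:\mathbb R^N\to\mathbb R^t$ *keeps* this right angle if

$$\|P_{f(L)}f(u)\|<\delta\,\|f(u)\|.$$

This condition forces $f(u)\ne0$, and it is unaffected by rescaling $u$ or $f$.

A *random map* is a $t\times N$ matrix chosen uniformly from the unit ball of $\mathbb R^{tN}$, that is, from the set $\{f:\sum_i\|f(e_i)\|^2\le1\}$. A change of the orthonormal basis $e_1,\dots,e_N$ acts on $\mathbb R^{tN}$ as a linear isometry, so any orthonormal basis may be used in this description.

## 3 Preserving the Diagonals of a Rhombus and Preserving its Sides

We begin in the plane. If $u\ne v$ are unit vectors, then $\langle u-v,u+v\rangle=0$. Hence $(u-v,\ \mathbb R(u+v))$ is a right angle, which we call the *diagonal angle* of $u$ and $v$.

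**Lemma 1.** *If a linear map $f$ keeps the diagonal angle of two distinct unit vectors $u$ and $v$, then $\|f(u)\|^2\ge\frac{1-\delta}{1+\delta}\|f(v)\|^2$.*

*Proof.* Let $a=f(u)-f(v)$ and $b=f(u)+f(v)$. By assumption $|\langle a,b\rangle|\le\delta\|a\|\|b\|$, so

$$\|f(v)\|^2-\|f(u)\|^2=-\langle a,b\rangle\le\tfrac\delta2\left(\|a\|^2+\|b\|^2\right)=\delta\left(\|f(u)\|^2+\|f(v)\|^2\right).$$

Rearranging gives the claim. ∎

## 4 The General Case

The next proposition applies both to diagonal angles and to the angle between a height and a base of any dimension.

**Proposition 1.** *A random map fails to keep a given right angle $(u,L)$ with probability at most $2^{\dim L}\,e^{-3\delta^2t/8}$.*

*Proof.* Assume $\|u\|=1$, extend $u$ to an orthonormal basis, and condition on the images of the other basis vectors. Since $L\perp u$, this determines $F=f(L)$, while $f(u)$ is uniform in some ball $B\subset\mathbb R^t$ centered at the origin. The map fails exactly when $f(u)$ lies in

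$$A=\{z\in B:\ \|P_Fz\|\ge\delta\|z\|\}.$$

Let $T=I-\frac12P_F$ be the map that halves the component in $F$. Its determinant is $2^{-\dim F}$, and for $z\in A$,

$$\|Tz\|^2=\|z\|^2-\tfrac34\|P_Fz\|^2\le\left(1-\tfrac34\delta^2\right)\|z\|^2.$$

Thus $T(A)\subseteq(1-\frac34\delta^2)^{1/2}B$. Comparing Lebesgue measures, we get

$$\frac{\mathrm{vol}(A)}{\mathrm{vol}(B)}\le2^{\dim F}\left(1-\tfrac34\delta^2\right)^{t/2}\le2^{\dim L}e^{-3\delta^2t/8}.\qquad∎$$

### 4.1 The Main Theorem

**Theorem 1.** *Let $\varepsilon>0$, and let $k,n\ge2$ and $t\ge8(1+1/\varepsilon)^2k\ln n$ be integers. For every $n$-point set $X\subset\mathbb R^N$ there is a linear map $f:\mathbb R^N\to\mathbb R^t$ such that, for all $x\in X$ and $S\subseteq X$,*

$$\frac{\mathrm{ad}(x,S)}{1+\varepsilon}\le\mathrm{ad}(f(x),f(S))\le\mathrm{ad}(x,S)\qquad\text{if }1\le|S|<k,\tag{2}$$

$$\frac{\mathrm{Vol}(S)}{(1+\varepsilon)^{|S|-1}}\le\mathrm{Vol}(f(S))\le\mathrm{Vol}(S)\qquad\text{if }2\le|S|\le k.\tag{3}$$

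*Proof.* By (1), it suffices to prove (2). If $x\in\mathcal L(S)$, all terms of (2) vanish for every linear $f$. There are at most $n^k$ other pairs $(x,S)$. For each of them, let $p$ be the point of $\mathcal L(S)$ nearest to $x$, and write

$$\mathcal L(S)=p+L,\qquad x=p+\mathrm{ad}(x,S)\,u.$$

Then $u$ is a unit vector and $(u,L)$ is a right angle. For a linear $f$ we have $\mathcal L(f(S))=f(p)+f(L)$, so by Pythagoras' theorem

$$\frac{\mathrm{ad}(f(x),f(S))^2}{\mathrm{ad}(x,S)^2}=\mathrm{dist}(f(u),f(L))^2=\|f(u)\|^2-\|P_{f(L)}f(u)\|^2.\tag{4}$$

Let $U$ be the set of these unit vectors $u$. List the right angles $(u,L)$, together with the diagonal angles of all ordered pairs of distinct members of $U$. The list has at most $n^k+n^k(n^k-1)=n^{2k}$ entries, and each subspace in it has dimension at most $k-1$. Take $\delta=\varepsilon/(1+\varepsilon)$, so that $\delta^2t\ge8k\ln n$. By Proposition 1, a random map fails to keep some entry with probability at most

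$$n^{2k}\cdot2^{k-1}\cdot n^{-3k}=\tfrac12(2/n)^k\le\tfrac12.$$

Choose a map $f$ that keeps every entry, and rescale it so that $\max_{v\in U}\|f(v)\|=1$. Comparing with a maximizing $v$ by Lemma 1, we get $\frac{1-\delta}{1+\delta}\le\|f(u)\|^2\le1$ for all $u\in U$. Hence (4) is at most $1$. Since $f$ keeps $(u,L)$, it is also at least

$$(1-\delta^2)\|f(u)\|^2\ge(1-\delta^2)\,\frac{1-\delta}{1+\delta}=(1-\delta)^2=\frac1{(1+\varepsilon)^2}.\qquad∎$$

*Remark 1.* The exponent $|S|-1$ in (3) appears in the abstract of [Mag02], in its definition of volume distortion, and at the end of the proof of its Theorem 2. It is missing from the displayed statement of that theorem. This is a misprint, because the statement is false without it.

To see this, let $X=\{0,e_1,\dots,e_{2t}\}$ and $d=k-2\le t$, and let $f$ be a linear map into $\mathbb R^t$ that expands no distance in $X$. The Gram matrix of the vectors $f(e_i)$ has rank at most $t$ and trace at most $2t$. The sum of its principal $d\times d$ minors is the $d$-th elementary symmetric function of its eigenvalues, which is at most $2^d\binom td$ by Maclaurin's inequality. So one of these minors is at most

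$$2^d\binom td\Big/\binom{2t}d=\prod_{i=0}^{d-1}\Big(1-\frac{i}{2t-i}\Big)\le e^{-d(d-1)/(4t)}.$$

This minor equals $(\mathrm{Vol}(f(S))/\mathrm{Vol}(S))^2$ for a set $S$ of $k-1$ points. Now fix $\varepsilon$, put $t=\lceil k^{3/2}\rceil$, and let $k$ grow. The hypothesis on $t$ in [Mag02] eventually holds, yet the ratio tends to $0$.

## 5 Applications

For $k=2$, inequality (2) concerns pairwise distances. The argument above is therefore also a complete proof of the Johnson–Lindenstrauss lemma, for $t\ge16(1+1/\varepsilon)^2\ln n$.

For algorithms one wants a map that is easy to sample. Whether $f$ keeps a right angle depends only on the direction of $f$ in $\mathbb R^{tN}$. A matrix of independent standard Gaussians has a uniformly distributed direction, so it too succeeds with probability at least $1-\frac12(2/n)^k$. Only the final rescaling depends on $X$. That step can be skipped when heights are only compared with one another, as in choosing the best flats in the Median Projective Clustering problem of [Mag02, Section 5.2].
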